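# Orientation by Semidefinite Programming: The Sample Complexity of Causal Discovery with Weak Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Gaussian causal model, an edge of strength β can be detected from about β⁻² samples, but an isolated v-structure needs about β⁻⁴. Doan et al. (2026) proposed the first quantity, the Fisher dimension $\mathcal F$, as the sample complexity of learning the Markov equivalence class. We determine how the true complexity depends on the degree when edges are weak and their signs are typical.

For DAGs on $d$ nodes with degree bound $\Delta\gtrsim\log^2d$, recovery up to $\varepsilon d\Delta$ wrong adjacencies and $\varepsilon d\Delta^2$ wrong v-structures takes $\mathcal F+\mathcal F^2/\Delta^2$ samples, up to logarithmic factors. A semidefinite program attains this rate on every such DAG, with arbitrary noise variances and without strong faithfulness. When each edge lies in $\Omega(\Delta)$ v-structures, exact recovery takes $\Theta(\mathcal F^2\log d/\Delta)$ samples, again in polynomial time.

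## 1. Introduction

Observational data can identify a Gaussian causal DAG only up to its Markov equivalence class (MEC), which consists of a skeleton and a set of v-structures. Doan et al. (2026) ask why some classes need more data than others. They suggest that the many v-structures of a dense graph should help with orientation, and they study the weak-edge scaling $\beta=d^{-1/2}$ in search of a structural law. Their parameter $\mathcal F\asymp\beta^{-2}$, however, does not depend on the structure.

Their upper bound $O(\mathcal F\log d)$ is in fact false for paths, which need $\mathcal F^2\log d$ samples (Remark 3.5). Guarantees based on strong faithfulness require order $\mathcal F^2$ samples on every graph that has a v-structure. We show that their intuition about dense graphs is nevertheless right. The cost of orientation falls with the square of the degree, and once $\Delta\gtrsim\sqrt{\mathcal F\log d}$, the bound $O(\mathcal F\log d)$ holds for approximate recovery.

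### 1.1. Our contributions

First, we give a polynomial-time algorithm that approximately recovers the MEC of an arbitrary DAG from $O(\mathcal F\log d+\mathcal F^2\Delta^{-2}\log^2d)$ samples (Theorem 3.1). At this sample size the evidence about any one v-structure is below the noise level, and so can be the combined evidence about any one edge. The algorithm succeeds by using acyclicity, which it relaxes to a convex norm constraint.

Second, we give a polynomial-time algorithm for exact recovery from $O(\mathcal F^2\Delta^{-1}\log d)$ samples when every edge lies in $\Omega(\Delta)$ v-structures (Theorem 3.3).

Third, we prove lower bounds for all estimators (Theorem 3.4). They match the first rate up to $\log^2d$ and the second up to a constant.

Fourth, we show that almost all edges of an Erdős–Rényi DAG can be found and directed at the first rate (Corollary 3.6). With edge probability $1/2$ and coefficients $\pm c/\sqrt d$, this takes $O(d\log d)$ samples, where strong faithfulness would require order $d^2$.

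### 1.2. Related Works

The closest work is Evans (2020). He shows that Gaussian DAG models with a common skeleton are tangent at independence, which produces the $\beta^{-4}$ barrier in fixed dimension. Lou et al. (2021) obtain the corresponding rate $\beta^{-4}\log d$ for polytrees. The barrier is therefore known. What is new here is how far it falls as the degree grows, and that efficient algorithms follow it.

Kalisch & Bühlmann (2007) analyze PC under strong faithfulness, an assumption that Uhler et al. (2013) show to be restrictive. Gao et al. (2022) obtain optimal rates under equal noise variances, which we do not assume. Squires et al. (2020) recover a particular dense family from exact independence information. Franquesa Monés et al. (2026) bound the number of oracle independence tests without a degree restriction.

We borrow several tools. Using Grothendieck's inequality to analyze a noisy semidefinite program follows Guédon & Vershynin (2016). Estimation under a factorization-norm constraint goes back to Srebro & Shraibman (2005). The logarithmic norm of the triangular matrix is classical (Kwapień & Pełczyński, 1970), and Hazan et al. (2012) use a related fact to relax rankings. Our second algorithm removes sinks recursively, as do Ghoshal & Honorio (2018) and Squires et al. (2020). Its statistic resembles the allele scores of Mendelian randomization (Burgess & Thompson, 2013).

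## 2. Preliminaries

### 2.1. Linear Gaussian Models with Weak Edges

Fix $M\ge1$. A *$(d,\Delta,\beta)$-design* consists of:

- a DAG $G$ on $[d]$ in which each vertex has at most $\Delta\le d-1$ neighbors;
- a magnitude $a_{lk}\in[\beta,M\beta]$ for each edge $l\to k$;
- arbitrary noise scales $\sigma_k>0$.

Each edge receives an independent uniform sign $s_{lk}$, drawn once. Put $B_{kl}=s_{lk}a_{lk}$ if $l\to k$, and $B_{kl}=0$ otherwise. The data are independent samples from

$$X_k/\sigma_k=\sum_l B_{kl}\,X_l/\sigma_l+\epsilon_k,\qquad \epsilon\sim\mathcal N(0,I).$$

The design may be adversarial, and probabilities refer to the signs and the data. The learner knows $M$, $\Delta$ and $\beta$. The edges are *weak* when $\beta^2\Delta$ is small.

Write $S=B+B^\top$. Let $U$ be the adjacency matrix of the skeleton, and let $J=\mathbf 1\mathbf 1^\top-I-U$ indicate the nonadjacent pairs. The symbol $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or operator norm.

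### 2.2. Markov Equivalence Classes and the Fisher Dimension

A v-structure is a triple $i\to k\leftarrow l$ whose ends are nonadjacent. The skeleton and the v-structures determine the MEC (Verma & Pearl, 1990). We write $w(e)$ for the number of v-structures containing the edge $e$.

The Fisher dimension is $\mathcal F=\max_{l\to k}\rho^{-2}_{kl\mid \mathrm{Pa}(k)\setminus\{l\}}$. In noise units, each of these partial correlations is $B_{kl}$ times a ratio of conditional standard deviations. Hence $\mathcal F\asymp\beta^{-2}$ whenever $\|B\|\le1/2$. By Lemma A.1, this holds with high probability in all our theorems.

Suppose that nonadjacent $i,l$ have a common child, and let $k$ be the first one in a topological order. Given all other variables up to and including $k$, their partial correlation is nonzero and at most $M^2\beta^2$ in absolute value. This is why guarantees based on strong faithfulness need $n\gtrsim\mathcal F^2$.

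### 2.3. The Factorization Norm

The norm $\gamma_2(L)$ is the least $r$ such that $L_{lk}=\langle u_l,v_k\rangle$ for vectors with $\|u_l\|^2,\|v_k\|^2\le r$. Its balls are semidefinite representable. Tensoring the vectors gives $\gamma_2(L\circ L')\le\gamma_2(L)\gamma_2(L')$. Grothendieck's inequality states that

$$|\langle W,L\rangle|\le2\gamma_2(L)\|W\|_{\infty\to1},\qquad \|W\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^d}x^\top Wy.\tag{1}$$

## 3. Main Results

### 3.1. Upper Bound for Arbitrary DAGs

**Theorem 3.1** (Approximate Recovery). *For each $\varepsilon\in(0,1)$ there is $\kappa=\kappa(M,\varepsilon)$, polynomial in $1/\varepsilon$, with the following property. Suppose that*

$$\Delta\ge\kappa\log^2d,\qquad\beta^2\Delta\le\frac1\kappa,\qquad n\ge\kappa\left(\frac{\log d}{\beta^2}+\frac{\log^2d}{\beta^4\Delta^2}\right).$$

*For every $(d,\Delta,\beta)$-design, Algorithm 1 uses $2n$ samples and polynomial time to produce a partially directed graph $\hat G$. With probability at least $1-\varepsilon$:*

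1. *Apart from at most $\varepsilon d\Delta$ pairs of vertices, $\hat G$ has the adjacencies of $G$, directs no edge wrongly, and directs every edge with $w(e)\ge\varepsilon\Delta$.*
2. *The sets of v-structures of $\hat G$ and $G$ differ in at most $\varepsilon d\Delta^2$ elements.*

*Proof Sketch.* The second-order part of the correlation matrix gives a noisy estimate of $\Gamma=J\circ B^\top B$. Each entry of $\Gamma$ sums over the v-structures on one nonadjacent pair. Let $T_{lk}$ indicate that $l$ precedes $k$ in a fixed topological order. Then

$$\Gamma S=S\circ L^*+N,\qquad L^*_{lk}=T_{lk}\sum_iJ_{li}B_{ki}^2,\qquad N_{lk}=\sum_{i}\sum_{k'\ne k}J_{li}B_{k'l}B_{k'i}S_{ik}.\tag{2}$$

For an edge $e=(l\to k)$ we have $L^*_{lk}\ge\beta^2w(e)$ and $L^*_{kl}=0$, so $L^*$ reveals directions. Entry by entry, $N$ can be as large as the signal, and the sampling noise can be much larger. Acyclicity, however, makes $\gamma_2(L^*)$ small, and both disturbances are small in the dual norm. Least squares over a $\gamma_2$-ball therefore recovers $L^*$ on most edges. Appendix B contains the full proof. □

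*Remark* 3.2 (Some Signs Must Be Excluded). Give a complete bipartite DAG the weights of a Hadamard matrix times $\beta$. Reversing all edges and rescaling the two sides yields the same distribution. The two DAGs have no v-structure in common.

### 3.2. Upper Bound for Exact Recovery

Call a design *$\alpha$-protected* if $w(e)\ge\alpha\Delta$ for every edge. Its DAG is then the only member of its MEC.

**Theorem 3.3** (Exact Recovery). *For each $\alpha>0$ there is $\kappa=\kappa(M,\alpha)$ with the following property. Suppose that*

$$\Delta\ge\kappa\log d,\qquad\beta^2\Delta\log d\le\frac1\kappa,\qquad n\ge\frac{\kappa\log d}{\beta^4\Delta}.$$

*For every $\alpha$-protected design, Algorithm 2 uses $2n$ samples and polynomial time, and returns $G$ with probability at least $1-1/d$.*

*Proof Sketch.* Given its neighbors, a sink is independent of all other variables. For a non-sink $j$, we aggregate the neighbors of a child into a single score. An averaging argument shows that, for some child, this score has partial correlation $\Omega(\beta^2\sqrt\Delta)$ with $X_j$. Appendix C contains the full proof. □

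### 3.3. Lower Bounds on Sample Complexity

**Theorem 3.4** (Lower Bounds). *There is an absolute constant $c>0$ such that the following hold for every estimator when $\Delta\ge c^{-1}\log d$ and $\beta^2\Delta\le c$.*

1. *Suppose $n\le c(\beta^{-2}+\beta^{-4}\Delta^{-2})$. On some design, with probability at least $c$, the estimator makes at least $cd\Delta$ adjacency errors or at least $cd\Delta^2$ v-structure errors.*
2. *Suppose $n\le c\beta^{-4}\Delta^{-1}\log d$. On some $\frac14$-protected design, the estimator misses the MEC with probability at least $1/2$.*

*Proof Sketch.* Reversing $r$ edges costs $O(r\beta^4\Delta)$ in KL divergence. We apply Assouad's method to reversals of all edges at a vertex, and Fano's inequality to reversals of single edges. Appendix D contains the full proof. □

*Remark* 3.5 (Paths). Theorem 3.4 of Doan et al. (2026) asserts that $O(\mathcal F\log d)$ samples suffice at bounded degree and condition number. Take their chain with $\beta=d^{-1/2}$ and reverse one unknown edge. The resulting models are faithful and well conditioned, with $\mathcal F\asymp d$, yet they need $\Omega(d^2\log d)$ samples (Appendix D). Their proof treats every nonzero partial correlation tested by PC as being at least $\mathcal F^{-1/2}$, which fails here.

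### 3.4. Special Case: Erdős–Rényi DAGs

**Corollary 3.6.** *Let $G$ contain each forward edge of an unknown order independently with probability $p\le1/2$, and set $\Delta=\lceil3pd/2\rceil$. Assume the conditions of Theorem 3.1 with a sufficiently large $\kappa(M,\varepsilon)$. With probability at least $1-\varepsilon$, Algorithm 1 run at accuracy $\varepsilon'=\varepsilon/50$ returns a graph that differs from the directed graph $G$ on at most $\varepsilon|E(G)|$ pairs.*

*Proof.* For an edge into the $k$th vertex, $w(e)\sim\mathrm{Bin}(k-2,p(1-p))$. By Chernoff bounds, the following hold together with probability $1-O(1/d)$: all degrees are at most $\Delta$; $|E(G)|\ge d\Delta/4$; and $w(e)\ge\varepsilon'\Delta$ whenever $k\ge8\varepsilon'd+2$. At most $9\varepsilon'd\Delta$ edges enter earlier vertices. Theorem 3.1 thus leaves at most $10\varepsilon'd\Delta\le\varepsilon|E(G)|$ wrong pairs. □

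## 4. Computing the Estimators

Let $\tilde\Sigma$ and $\hat\Sigma$ be the uncentered sample covariance matrices of two independent batches of size $n$. Set $\eta=C_0\beta\sqrt\Delta$, with $C_0$ from Lemma A.1, and $\lambda=M^2\beta^2\Delta$.

---

**Algorithm 1** Semidefinite Orientation

1. Put $V=\mathrm{diag}(\tilde\Sigma)^{-1/2}$. Join $i\ne l$ if $|(V\tilde\Sigma V)_{il}|>\beta/2$. Let $\tilde U$ be the resulting adjacency matrix, and put $\tilde J=\mathbf 1\mathbf 1^\top-I-\tilde U$.
2. Among symmetric matrices with operator norm at most $2\eta$ and absolute row sums at most $M\beta\Delta$, let $\tilde S$ be the nearest to $\tilde U\circ(V\tilde\Sigma V)$ in Frobenius norm.
3. Put $\hat\Gamma=\tilde J\circ(\tilde S^2-V\hat\Sigma V)$.
4. Let $\hat L$ minimize $\|\hat\Gamma\tilde S-\tilde S\circ L\|_F^2$ subject to $0\le L_{lk}\le\lambda$ and $\gamma_2(L)\le3\lambda\lceil\log_2d\rceil$.
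5. Direct an edge of $\tilde U$ as $l\to k$ if $\hat L_{lk}\ge\varepsilon\beta^2\Delta/2>\hat L_{kl}$.

---

Steps 2 and 4 are semidefinite programs of polynomial size. The proof uses only feasibility and a comparison of objective values, so inverse-polynomial accuracy suffices.

---

**Algorithm 2** Sink Removal with Pooled Scores

1. Compute $\tilde U$ as above, and set $A=[d]$.
2. For each $j\in A$, let $P$ be its neighbors in $A$ and let $Z=A\setminus(P\cup\{j\})$. For each $k\in P$, form the score $\psi_{jk}=\sum_{l\in Z}\tilde U_{lk}\tilde\Sigma_{lk}X_l/\tilde\Sigma_{ll}$.
3. On the second batch, compute the sample partial correlation of $X_j$ with each nonzero $\psi_{jk}$ given $X_P$. Declare $j$ a sink if all of these are at most $C_1\sqrt{\log d/n}$ in absolute value. The absolute constant $C_1$ is fixed in Appendix C.
4. Fail if no sink is declared or two declared sinks are adjacent. Otherwise direct their remaining edges into them, remove them from $A$, and repeat from Step 2 until $A$ is empty.

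---

## 5. Discussion and Outlook

With weak edges, detection costs $\mathcal F$ samples. Orientation costs $\mathcal F^2$ divided by the number of v-structures that bear on a decision. That number is of order $\Delta$ for the direction of a protected edge, and can reach order $\Delta^2$ for the position of a vertex. Up to logarithms, the Fisher dimension is thus the minimax complexity of approximate recovery exactly when $\Delta\gtrsim\sqrt{\mathcal F}$.

The results have limits. The rates are minimax at a given degree, and we do not claim optimality on each individual graph. The error $\varepsilon d\Delta^2$ is a small relative error only when $G$ has order $d\Delta^2$ v-structures. The output of Algorithm 1 need not be a valid CPDAG. It remains open to remove the $\log^2d$ gap, and to let $\varepsilon\to0$ while $\beta^2\Delta$ stays fixed.

## References

- Bandeira, A. and van Handel, R. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
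- Burgess, S. and Thompson, S. Use of allele scores as instrumental variables for Mendelian randomization. *Int. J. Epidemiol.*, 2013.
- Doan, L. et al. The Fisher dimension: Instance-dependent complexity for causal discovery. *ICML*, 2026.
- Evans, R. Model selection and local geometry. *Ann. Statist.*, 2020.
- Franquesa Monés, M., Zhang, J., and Uhler, C. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- Gao, M., Tai, W. M., and Aragam, B. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.
- Ghoshal, A. and Honorio, J. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.
- Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.
- Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
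- Kalisch, M. and Bühlmann, P. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.
- Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- Lou, X., Hu, Y., and Li, X. Learning linear polytree structural equation models. arXiv:2107.10955, 2021.
- Maurer, A. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
- Squires, C., Amaniampong, J., and Uhler, C. Efficient permutation discovery in causal DAGs. arXiv:2011.03610, 2020.
- Srebro, N. and Shraibman, A. Rank, trace-norm and max-norm. *COLT*, 2005.
- Tropp, J. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
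- Verma, T. and Pearl, J. Equivalence and synthesis of causal models. *UAI*, 1990.

## A. Auxiliary Results

Both algorithms are invariant under rescaling of the variables. We may therefore take $\sigma_k=1$, so that the covariance is $R=(I-B)^{-1}(I-B)^{-\top}$. Vertices are numbered in topological order. Constants $C,c$ depend only on $M$, and in Appendix C also on $\alpha$.

"With high probability" (whp) means with failure probability $O(d^{-10})$. We intersect at most $O(d^3)$ such events. Since $d>\Delta$, the hypotheses of the theorems make $d$ large.

We use the following inequalities.

**(F1) Hoeffding.** For independent uniform signs, $\mathbb P(|\sum_e a_es_e|\ge t)\le2e^{-t^2/(2\|a\|^2)}$. The expected maximum of $m$ such sums, each with $\|a\|\le r$, is at most $r\sqrt{2\log m}$.

**(F2) Bernstein for Gaussian quadratic forms.** Let $\|R\|\le4$, let $W$ be a fixed matrix, and let $t\ge1$. With probability at least $1-2e^{-t}$,
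$$|\langle W,\hat\Sigma-R\rangle|\le C\big(\|W\|_F\sqrt{t/n}+\|W\|\,t/n\big).$$

**(F3) Bandeira & van Handel (2016, Corollary 3.12).** Let $W$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $a$. If the variances in each row sum to at most $s^2$, then $\mathbb P(\|W\|\ge3s+t)\le me^{-ct^2/a^2}$.

**(F4) Tropp (2011, Corollary 1.3).** Let $W_i$ be $d\times d$ martingale differences with $\|W_i\|\le a$. Suppose that $\sum_i\mathbb E_{i-1}W_iW_i^\top$ and $\sum_i\mathbb E_{i-1}W_i^\top W_i$ have norm at most $s^2$. Then $\mathbb P(\|\sum_i W_i\|\ge t)\le2d\exp\big(-\frac{t^2/2}{s^2+at/3}\big)$.

**(F5) Maurer (2003).** If $Y_i\ge0$ are independent and $\mu=\sum_i\mathbb EY_i$, then $\mathbb P(\sum_i Y_i\le\mu/2)\le\exp\big(-\mu^2/(8\sum_i\mathbb EY_i^2)\big)$.

**Lemma A.1.** *Let $\Delta\ge\log d$. There is $C_0=C_0(M)\ge1$ such that $\|B\|\le\eta=C_0\beta\sqrt\Delta$ whp. If $\|B\|\le\eta\le1/2$, then $\|R\|\le4$, $\|R-I\|\le6\eta$, and*

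$$H:=R-I-S=S^2-B^\top B+H',\qquad\|H\|\le C\eta^2,\quad\|H'\|\le C\eta^3.$$

*Proof.* Apply (F3) to the symmetric dilation of $B$. For the remaining claims, expand $R=\sum_{p,q\ge0}B^p(B^\top)^q$. The quadratic part is $B^2+BB^\top+(B^\top)^2=S^2-B^\top B$. □

**Lemma A.2.** *If $\eta\le1/2$ and $l\ne k$, then $\mathbb P(\|B\|\le\eta,\ |H_{kl}|\ge\beta/8)\le2e^{-c/\eta^2}$.*

*Proof.* Assume $l<k$. The structural equation for $X_k$ gives

$$H_{kl}=\sum_{p<k}B_{kp}(R-I)_{pl}.\tag{3}$$

The vector $((R-I)_{pl})_{p<k}$ depends only on the rows of $B$ before $k$. Its norm is at most $6\eta$ whenever $\|B\|\le\eta$. Condition on those rows and apply (F1) to row $k$. □

**Lemma A.3.** *Let $\Delta\ge\log d$, and suppose that $\nu=\eta+\sqrt{\log d/(n\beta^2)}$ is sufficiently small. There is an event $\mathcal E$ of probability $1-O(d^{-8})$, determined by the signs and the first batch, on which $\|B\|\le\eta$, $\|V-I\|\le C\nu$, and*

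$$|(V\tilde\Sigma V)_{il}-S_{il}|\le2|H_{il}|+C\nu\beta\qquad(i\ne l).\tag{4}$$

*On $\mathcal E$, $\tilde U_{il}\ne U_{il}$ implies $|H_{il}|\ge\beta/8$.*

*Proof.* Let $\mathcal E$ be the event that $\|B\|\le\eta$ and $\max_{i,l}|\tilde\Sigma_{il}-R_{il}|\le C\nu\beta$. Its probability follows from Lemma A.1 and (F2). Since $R_{ii}=1+O(\eta)$, we get $V_{ii}=1+O(\nu)$. Hence $(V\tilde\Sigma V)_{il}=(1+O(\nu))(S_{il}+H_{il})+O(\nu\beta)$, which gives (4). For a misclassified pair, the left side of (4) is at least $\beta/2$. □

## B. Full Proof of Approximate Recovery

*Proof of Theorem 3.1.* Put

$$\xi=\nu+\frac{\log d}{\sqrt\Delta}+\frac{\log d}{\beta^2\Delta\sqrt n}\le\frac{C}{\sqrt\kappa}.$$

We work on $\mathcal E$ and write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal E}]$. Note that $\lambda\asymp\eta^2\asymp\beta^2\Delta$.

**Step 1: The Target Is Feasible**

Equation (2) follows by separating the terms $k'=k$ in $(\Gamma S)_{lk}=\sum_{i,k'}J_{li}B_{k'l}B_{k'i}S_{ik}$ and using $B_{kl}=S_{lk}T_{lk}$. Clearly $0\le L^*_{lk}\le\lambda$.

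Place the vertices in order at the leaves of a binary tree of depth $\lceil\log_2d\rceil$. Let $u_l$ indicate the internal nodes that have $l$ in their left subtree. Let $v_k$ indicate those that have $k$ in their right subtree. Then $T_{lk}=\langle u_l,v_k\rangle$, so $\gamma_2(T)\le\lceil\log_2d\rceil$. Next,

$$\sum_iJ_{li}B_{ki}^2=\sum_iB_{ki}^2-\sum_i(I+U)_{li}B_{ki}^2.$$

As a matrix in $(l,k)$, the first term has $\gamma_2$-norm at most $\lambda$. The second has $\gamma_2$-norm at most $\sqrt{\Delta+1}\cdot M^2\beta^2\sqrt\Delta\le2\lambda$. Thus $\gamma_2(L^*)\le3\lambda\lceil\log_2d\rceil$, and $L^*$ is feasible. The error $D=\hat L-L^*$ satisfies

$$\max_{l,k}|D_{lk}|\le\lambda,\qquad\gamma_2(D)\le C\eta^2\log d.\tag{5}$$

**Step 2: The Skeleton and the Weights**

Each row of $H$ has norm at most $C\eta^2$. By Lemma A.3, each row of $\tilde U$ therefore has at most $C\eta^4/\beta^2\le C\eta^2\Delta$ errors. In particular, $\tilde U$ has degree at most $2\Delta$.

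The matrix $\tilde U\circ(V\tilde\Sigma V)-S$ has at most $3d\Delta$ nonzero entries. Each is at most $C|H_{il}|+C\xi\beta$ in absolute value. On the edges of $\tilde U$ this is (4), and on a missed edge $|S_{il}|\le8M|H_{il}|$. Since $S$ is feasible in Step 2 of the algorithm, the triangle inequality gives

$$\|\tilde S-S\|_F\le C\xi\eta\sqrt d.\tag{6}$$

**Step 3: The Bias**

Write $\hat\Gamma=\bar\Gamma-Y$, where

$$\bar\Gamma=\tilde J\circ(\tilde S^2-VRV),\qquad Y=\tilde J\circ\big(V(\hat\Sigma-R)V\big).$$

We claim that

$$\mathbb E'\|\bar\Gamma\tilde S-\Gamma S\|_F\le C\sqrt\xi\,\eta^3\sqrt d.\tag{7}$$

For $i\ne l$, let $c_{il}$ be the number of common children. Then $c_{il}\le\Delta$ and $\sum_{l\ne i}c_{il}\le\Delta^2$. The entry $(B^\top B)_{il}$ is a sum of $c_{il}$ terms with independent signs, so

$$\mathbb E(B^\top B)_{il}^4\le C\beta^8c_{il}^2.\tag{8}$$

By Lemma A.1,

$$\bar\Gamma-\Gamma=\tilde J\circ(\tilde S^2-S^2-H')-\tilde J\circ S+\tilde J\circ(R-VRV)+(\tilde J-J)\circ(B^\top B).$$

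We bound the four terms in Frobenius norm.

- The first is at most $C\xi\eta^2\sqrt d$, by (6) and $\|S\|,\|\tilde S\|\le2\eta$.
- The second is supported on missed edges. Lemmas A.2 and A.3 give $\mathbb E'\|\tilde J\circ S\|_F^2\le C\beta^2d\Delta e^{-c/\eta^2}\le C\eta^6d$.
- The third is at most $C\xi\|\tilde J\circ R\|_F\le C\xi(\|\tilde J\circ S\|_F+\eta^2\sqrt d)$, because $V$ is diagonal.
- The fourth has at most $C\eta^2d\Delta$ nonzero entries, all off the diagonal. By Hölder's inequality and (8), its $\mathbb E'$-mean is at most $C(\eta^2d\Delta\cdot\beta^8d\Delta^3)^{1/4}\le C\eta^{5/2}\sqrt d$.

Hence $\mathbb E'\|(\bar\Gamma-\Gamma)\tilde S\|_F\le C\sqrt\xi\,\eta^3\sqrt d$.

To finish (7) we must bound $\Gamma(\tilde S-S)$. Expand $\mathbb E\operatorname{tr}\Gamma^4$ over closed walks $(i_1,i_2,i_3,i_4)$, and recall that $\Gamma$ has zero diagonal. Walks with $i_1=i_3$ or $i_2=i_4$ contribute at most

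$$2\sum_i\mathbb E\Big(\sum_l\Gamma_{il}^2\Big)^2\le C\beta^8\Delta^4d,$$

by (8) and Minkowski's inequality. In any other nonzero term the four vertices are distinct, and each monomial contains exactly two entries from each column $i_t$ of $B$. Its mean vanishes unless all four factors of $\Gamma$ use the same child. There are at most $d\Delta^4$ choices of a child and four of its parents. Thus $\mathbb E\operatorname{tr}\Gamma^4\le C\eta^8d$. Finally,

$$\|\Gamma(\tilde S-S)\|_F^2\le\|\Gamma^2\|_F\,\|(\tilde S-S)^2\|_F\le(\operatorname{tr}\Gamma^4)^{1/2}\cdot4\eta\|\tilde S-S\|_F.$$

The right side has $\mathbb E'$-mean at most $C\xi\eta^6d$. This proves (7).

**Step 4: Interference from Other V-structures**

Each nonzero monomial of $(N\circ S)_{lk}$ is a product over the four distinct edges of a cycle $l,k',i,k$. Color the edges red or blue, independently and uniformly. Let $N^\chi_{lk}$ retain the terms of $N_{lk}$ whose three edges are blue, and let $S^\chi$ retain the red entries of $S$. Averaging over colorings gives

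$$N\circ S=16\,\mathbb E_\chi[N^\chi\circ S^\chi].$$

Condition on the coloring and the blue signs. For $x,y\in\{\pm1\}^d$, the quantity $x^\top(N^\chi\circ S^\chi)y$ is linear in the red signs, with coefficient norm at most $\sqrt2M\beta\|N^\chi\|_F$. Distinct paths from $l$ to $k$ give orthogonal monomials. There are at most $d\Delta^3$ paths of length three, so $\mathbb E\|N^\chi\|_F^2\le C\beta^6d\Delta^3$.

Jensen's inequality and (F1), applied to the $4^d$ pairs $(x,y)$, give

$$\mathbb E\|N\circ S\|_{\infty\to1}\le C\beta^4\Delta^{3/2}d.$$

By (1) and (5),

$$\mathbb E'|\langle N,S\circ D\rangle|\le C\frac{\log d}{\sqrt\Delta}\,\eta^6d\le C\xi\eta^6d.\tag{9}$$

**Step 5: Sampling Noise**

Condition on the signs and the first batch. For $x,y\in\{\pm1\}^d$,

$$x^\top\big((Y\tilde S)\circ\tilde S\big)y=\langle W_{xy},\hat\Sigma-R\rangle,\qquad W_{xy}=V\big(\tilde J\circ(\mathrm{diag}(x)\,\tilde S\,\mathrm{diag}(y)\,\tilde S)\big)V.$$

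The operator-norm constraint on $\tilde S$ gives $\|W_{xy}\|_F\le C\eta^2\sqrt d$. The row-sum constraint bounds all absolute row and column sums of $W_{xy}$ by $C\beta^2\Delta^2$, so $\|W_{xy}\|\le C\beta^2\Delta^2$.

Apply (F2), take a union bound over $(x,y)$, and integrate the tail. This yields

$$\mathbb E'\|(Y\tilde S)\circ\tilde S\|_{\infty\to1}\le C\left(\frac{\eta^2d}{\sqrt n}+\frac{\beta^2\Delta^2d}{n}\right).$$

By (1) and (5),

$$\mathbb E'|\langle Y\tilde S,\tilde S\circ D\rangle|\le C\left(\frac{\log d}{\beta^2\Delta\sqrt n}+\frac{\log d}{n\beta^2}\right)\eta^6d\le C\xi\eta^6d.\tag{10}$$

**Step 6: The Least-Squares Error**

Comparing the objective at $\hat L$ and at $L^*$ gives

$$\tfrac12\|\tilde S\circ D\|_F^2\le\langle\hat\Gamma\tilde S-\tilde S\circ L^*,\ \tilde S\circ D\rangle.$$

By (2), the right side equals

$$\big\langle\bar\Gamma\tilde S-\Gamma S+(S-\tilde S)\circ L^*,\ \tilde S\circ D\big\rangle+\langle N,(\tilde S-S)\circ D\rangle+\langle N,S\circ D\rangle-\langle Y\tilde S,\tilde S\circ D\rangle.$$

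On $\mathcal E$ we have $\|\tilde S\circ D\|_F\le C\eta^3\sqrt d$ and $\|N\|_F\le\|\Gamma\|_F\|S\|+\lambda\|S\|_F\le C\eta^3\sqrt d$. By Cauchy–Schwarz and (5)–(7), the first two terms have $\mathbb E'$-mean at most $C\sqrt\xi\,\eta^6d$. The last two are bounded by (9) and (10). Using (6) once more to replace $\tilde S$ by $S$, we obtain

$$\mathbb E'\|S\circ D\|_F^2\le C\sqrt\xi\,\eta^6d.\tag{11}$$

**Step 7: Rounding**

Call a pair $\{l,k\}$ *bad* if $\tilde U_{lk}\ne U_{lk}$, or if it is an edge of $G$ with $\max(|D_{lk}|,|D_{kl}|)\ge\varepsilon\beta^2\Delta/2$. By Step 2 and (11), the $\mathbb E'$-mean number of bad pairs is at most $C\sqrt\xi\,\varepsilon^{-2}d\Delta$. By Markov's inequality, with probability at least $1-\varepsilon$, the event $\mathcal E$ holds and there are at most $C\sqrt\xi\,\varepsilon^{-3}d\Delta$ bad pairs.

Let $e=(l\to k)$ be an edge that is not bad. Since $L^*_{kl}=0$, it is not directed wrongly. Since $L^*_{lk}\ge\beta^2w(e)$, it is directed whenever $w(e)\ge\varepsilon\Delta$.

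A triple that is a v-structure in exactly one of $G$ and $\hat G$ is therefore of one of two kinds.

- It contains a bad pair. Both graphs have degree at most $2\Delta$, so each bad pair accounts for $O(\Delta)$ such triples.
- It is a v-structure of $G$ with an edge satisfying $w(e)<\varepsilon\Delta$. There are at most $\varepsilon d\Delta^2/2$ of these.

Both conclusions follow once $\xi\le c\varepsilon^8$, and $\kappa=C\varepsilon^{-16}$ ensures this. □

## C. Full Proof of Exact Recovery

*Proof of Theorem 3.3.* Put

$$\zeta=\eta\sqrt{\log d}+\sqrt{\frac{\log d}{\Delta}}+\sqrt{\frac{\log d}{n\beta^4\Delta}}\le\frac C{\sqrt\kappa}.$$

Then $\sqrt{\log d/n}\le\zeta\beta^2\sqrt\Delta\le\zeta\beta$. In particular $\nu\le2\zeta$ and $n\ge2\Delta$.

**Step 1: The Skeleton**

Since $\eta^{-2}\ge\zeta^{-2}\log d$, Lemmas A.2 and A.3 show that, with probability $1-O(d^{-8})$, the event $\mathcal E$ holds and $|H_{il}|<\beta/8$ for all $i\ne l$. Then $\tilde U=U$, and $|\tilde\Sigma_{il}|\le C\beta$ for all $i\ne l$.

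**Step 2: The Covariance Restricted to Edges**

Let $\Pi_k$ be the coordinate projection onto $\mathrm{Pa}(k)$, and put $H_k=\Pi_k(R-I)\Pi_k$. By (3),

$$U\circ R-S=F+F^\top,\qquad F=\sum_k\sum_{p\in\mathrm{Pa}(k)}B_{kp}\,e_ke_p^\top H_k.$$

Reveal the signs one at a time, in increasing order of $k$. Each $H_k$ is determined by earlier rows of $B$. Replace it by zero if $\|H_k\|>6\eta$, which changes nothing on $\mathcal E$.

The summands are now martingale differences of norm at most $C\beta\eta$. In the semidefinite order, their two predictable variations are at most $C\beta^2\eta^2\Delta I$ and $C\beta^2\eta^2\sum_k\Pi_k\preceq C\beta^2\eta^2\Delta I$. By (F4), whp

$$\|U\circ R-S\|\le C\beta\eta\sqrt{\Delta\log d}\le C\zeta\eta.\tag{12}$$

**Step 3: The Signal at a Non-Sink**

Repeatedly deleting all sinks of $G$ produces at most $d$ nonempty sets $A$. Each is closed under taking parents, and each depends only on $G$. Fix such a set $A$ and a vertex $j\in A$. Define $P$ and $Z$ from the true skeleton.

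If $j$ is a sink of $G[A]$, then $X_j$ is independent of $X_Z$ given $X_P$. All population partial correlations tested for $j$ then vanish.

Suppose instead that $j$ has $m\ge1$ children in $A$. Put $b_k=B_{kj}\mathbf 1\{k\in A\}$ and $v=(B^\top b)_Z$. The precision matrix $Q=(I-B_{AA})^\top(I-B_{AA})$ of $X_A$ has $Q_{Zj}=v$ and $Q_{jj}=1+\|b\|^2$. Consequently

$$h:=\mathrm{Cov}(X_Z,X_j\mid X_P)=-Q_{jj}^{-1}\,\mathrm{Cov}(X_Z\mid X_P)\,v,\qquad\|h+v\|\le C\eta\|v\|.\tag{13}$$

The inequality holds because the eigenvalues of a conditional covariance lie between the extreme eigenvalues of $R$.

Given column $j$ of $B$, the entries $v_l$ are independent sums of signed terms. Their variances satisfy $\tau_l^2\le M^4\beta^4m$, and $\mathbb Ev_l^4\le3\tau_l^4$. Each edge from $j$ to a child in $A$ lies in at least $\alpha\Delta$ v-structures, whose other ends belong to $Z$. Hence $\sum_l\tau_l^2\ge\alpha m\beta^4\Delta$. By (F5), with failure probability at most $e^{-c\Delta}$, and so whp,

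$$\|v\|^2\ge cm\beta^4\Delta\qquad\text{and thus}\qquad\|v\|\ge c\eta\|b\|.\tag{14}$$

**Step 4: Some Score Detects the Signal**

The coefficient vector of $\psi_{jk}$ is $g_k=(V^2(U\circ\tilde\Sigma)e_k)_Z$, and $\|g_k\|\le C\beta\sqrt\Delta$. Put $g=\sum_kb_kg_k$.

By (F2), coordinate $l$ of $(U\circ(\tilde\Sigma-R))b$ is whp at most $C\zeta\beta(\sum_kU_{lk}b_k^2)^{1/2}$ in absolute value. That vector thus has norm at most $C\zeta\eta\|b\|$. Combining this with (12), (14) and $\|V-I\|\le C\zeta$ gives

$$\|g-v-(Bb)_Z\|\le C\zeta\|v\|,\qquad\|g\|\le C\|v\|.\tag{15}$$

Consider the cross term $v^\top(Bb)_Z=\sum_{l\in Z}\sum_kv_lb_kB_{lk}$. It is linear in the columns of $B$ indexed by children of $j$. The vectors $v$ and $b$ depend only on the columns in $Z\cup\{j\}$, and none of these is a child of $j$. By (F1) and (14), whp

$$|v^\top(Bb)_Z|\le C\beta\sqrt{\log d}\,\|v\|\|b\|\le C\zeta\|v\|^2.$$

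For small $\zeta$, this bound together with (13) and (15) gives $|h^\top g|\ge\|v\|^2/2$. Since $\|b\|_1\le Mm\beta$, some child $k$ satisfies

$$|h^\top g_k|\ge\frac{\|v\|^2}{2Mm\beta}\ge c\beta^3\Delta.$$

The population partial correlation of $X_j$ and $\psi_{jk}$ given $X_P$ therefore has absolute value at least

$$c\beta^2\sqrt\Delta\ge(c/\zeta)\sqrt{\log d/n}.$$

**Step 5: The Tests**

Condition on the signs and the first batch. A Gaussian sample partial correlation given $|P|$ variables has the law of an ordinary sample correlation from $n-|P|\ge n/2$ observations. By (F2) in two dimensions, it is whp within $C_1\sqrt{\log d/n}$ of its population value, for an absolute constant $C_1$.

Choose $\kappa$ so large that $c/\zeta>2C_1$. A union bound shows that, with probability at least $1-1/d$, every vertex of every set $A$ in Step 3 is classified correctly. By induction, the algorithm visits exactly these sets and returns $G$. □

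## D. Full Proof of the Lower Bounds

All designs in this appendix have unit noise and magnitudes equal to $\beta$. Signs are attached to unordered pairs and revealed to the estimator, which can only help it.

**Lemma D.1.** *Let the acyclic model $B'$ arise from $B$ by reversing $r$ edges and keeping their weights. If $\|B\|,\|B'\|\le t\le1/2$, then the KL divergence between the two laws, in either direction, is at most $64r\beta^2t^2$.*

*Proof.* The two models share $S$. Their precision matrices therefore differ by $W=B^\top B-B'^\top B'$, and

$$\|W\|_F\le2t\|B-B'\|_F=2t\beta\sqrt{2r}.$$

The two divergences sum to $\frac12\operatorname{tr}(WRWR')\le8\|W\|_F^2$. □

*Proof of Theorem 3.4.*

**Step 1: Approximate Recovery**

Let $m=\lceil\Delta/2\rceil$, and take $\lfloor d/(2m)\rfloor$ disjoint copies of $K_{m,m}$. Leave the remaining vertices isolated. There are at least $d/4$ right-hand vertices. The bound on $n$ puts us in at least one of two cases.

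*Case $n\le2c\beta^{-4}\Delta^{-2}$.* Make each right-hand vertex a source or a sink, independently and uniformly. Every outcome is acyclic. A sink is the center of $\binom m2$ v-structures, and a source is the center of none.

Switching one vertex reverses $m$ edges. By Lemmas A.1 and D.1 and Pinsker's inequality, the two joint laws of signs and data have total variation distance at most

$$O(d^{-10})+C\sqrt{n\beta^4\Delta^2}\le1/2.$$

Any guess of the status of a given vertex thus fails with probability at least $1/4$. Guess each status by majority vote over the estimator's verdicts on the $\binom m2$ triples centered at that vertex. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Each wrong guess entails at least $\frac12\binom m2$ errors. This gives $\Omega(d\Delta^2)$ v-structure errors.

*Case $n\le2c\beta^{-2}$.* Direct all edges from left to right, and keep each independently with probability $1/2$. Switching one edge has KL divergence $\beta^2/2$ per sample. There are at least $d\Delta/8$ potential edges, so the same argument gives $\Omega(d\Delta)$ adjacency errors with probability at least $1/8$.

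In both cases the bound holds on average over designs, and hence for some design.

**Step 2: Exact Recovery**

Let $m=\lfloor\Delta/3\rfloor$. Take $\lfloor d/(3m)\rfloor$ blocks, each with three layers of $m$ vertices and all edges from one layer to the next. Reverse a single edge between the second and third layers of some block.

The result is acyclic and has degree at most $\Delta$. The reversed edge forms a v-structure with each of the $m$ vertices in the first layer. Every other edge lies in at least $m-2\ge\Delta/4$ v-structures. We obtain at least $d$ distinct $\frac14$-protected designs, and they have distinct MECs.

Condition on signs for which the unreversed model has $\|B\|\le\eta$. Each alternative has norm at most $2\eta$. By Lemma D.1, its KL divergence from the unreversed model is at most $C\beta^4\Delta$. Fano's inequality bounds the average success probability by

$$\frac{Cn\beta^4\Delta+\log2}{\log d}+O(d^{-10})\le\frac12.\qquad\square$$

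*Proof of Remark 3.5.* In the chain $1\to\cdots\to d$ with coefficients $\beta=d^{-1/2}$, reverse the edge $k\to k+1$ for one $k\in\{2,\dots,d-1\}$. This creates a single v-structure, centered at $k$, so the $d-2$ classes are distinct.

Each model is a Gaussian polytree with nonzero coefficients and is therefore faithful. Each has $\|B\|\le2\beta$, so for large $d$ it has bounded condition number and $\mathcal F\asymp d$. By Lemma D.1, its KL divergence from the chain is at most $256/d^2$. Fano's inequality shows that success probability $1/2$ on all of these models requires $n=\Omega(d^2\log d)$. □
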